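\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathcal R}
\newcommand{\Nor}{\mathsf N}
\newcommand{\Clip}{\mathsf{Clip}}
\newcommand{\OU}{\mathsf{OU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{The query complexity of log-concave sampling in R\'enyi-infinity divergence,\\ with and without density evaluations}
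\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of sampling a well-conditioned log-concave distribution on $\R^d$ grows with $d$ when the error is measured in R\'enyi divergence of order infinity, so that no event may be overweighted by more than a factor $e^\eps$. The query complexity is $\wt\Theta(d^{1/2})$ with gradient evaluations alone, and $\wt\Theta(d^{1/4})$ when the log-density can also be evaluated. Density evaluations therefore give a provable quadratic advantage. The lower bounds apply to the expected cost of every adaptive algorithm. In particular, exact sampling needs $d^{\Omega(1)}$ queries, although $d^{o(1)}$ suffice for constant total variation error. They also show that, in high dimension, total variation error $\delta$ needs a number of queries polynomial in $\log(1/\delta)$.
\end{abstract}

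\section{Introduction}

How many queries does it take to sample from $\mu\propto e^{-f}$ so accurately that no event, however rare, is overweighted? For such a task, is the gradient of $f$ as useful as $f$ itself?

Accept-reject methods traditionally rely on the values of $f$. \citet{CCDR} showed how to do without them. Their first-order rejection sampling (FORS) replaces a log-density ratio by an unbiased estimate built from gradients. For smooth and strongly convex $f$ of fixed condition number, it reaches error $\delta$ with $\sqrt d\,\mathrm{polylog}(d/\delta)$ gradient queries, matching what \citet{FYC} had obtained with density evaluations. The exponent of $d$ has since fallen to $1/3$ \citep{CCRZ} and to $1/4$ \citep{CCLZa,CCLZb}, still with gradients only. For constant total variation error it is zero \citep{OpenAI}. This progress suggests that density evaluations are dispensable, and that the dimension is not a real obstacle.

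However, FORS clips its estimate, and so it may mishandle an event of small probability. Rejection sampling, which it imitates, is exact. A standard relaxation of exactness that still controls every rare event is
\begin{equation}\label{eq:goal}
\Ren_\infty(\wh\mu\,\|\,\mu):=\log\operatorname*{ess\,sup}\frac{d\wh\mu}{d\mu}\le\eps ,
\end{equation}
where $\wh\mu$ is the output law. Guarantees of this kind are used in differential privacy and as warm starts \citep{MV,KZ}. This leads to the question that we study:
\begin{center}
\emph{What is the query complexity of \eqref{eq:goal}, and does it change when density evaluations are allowed?}
\end{center}

\subsection{Our contribution}

We answer both parts, up to logarithmic factors, for every fixed condition number $\kappa>1$.

\paragraph{Lower bounds.} Consider any adaptive randomized algorithm that achieves \eqref{eq:goal} with $\eps=O(1)$, for instance an exact sampler.
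\begin{itemize}
\item With \textbf{gradients only}, it needs $\Omega(d^{1/2})$ queries in expectation (Theorem~\ref{thm:lb-grad}).
\item With \textbf{values and gradients}, it needs $\Omega(d^{1/4}/\log^4d)$ queries in expectation (Theorem~\ref{thm:lb-full}).
\end{itemize}
To our knowledge, these are the first lower bounds for well-conditioned log-concave sampling with exact oracles that are polynomial in the dimension and hold for all algorithms. They remain true with $d$ replaced by $\min\{d,\log(1/\delta)\}$ for total variation error $\delta$, and by $\min\{d,q\}$ for R\'enyi divergence of order $q$. So the factor $\mathrm{polylog}(1/\delta)$ in high-accuracy sampling can be removed only at a polynomial price in $d$.

\paragraph{Upper bounds.} We achieve \eqref{eq:goal} with $d^{1/2}\,\mathrm{polylog}(d/\eps)$ gradient queries, and with $d^{1/4}\,\mathrm{polylog}(d/\eps)$ queries to values and gradients (Corollary~\ref{cor:main}). The algorithm post-processes the output of any sampler that is accurate enough in total variation. The role of density evaluations is to \emph{audit} the clipping, at logarithmic cost.

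The upper bounds give \eqref{eq:goal} for every $\eps>0$. We do not prove them for $\eps=0$, and we do not optimize the dependence on $\kappa$.

\subsection{Related work}

\paragraph{Lower bounds.} At fixed $\kappa$, the bounds of \citet{CDLLN} and \citet{OpenAI} are logarithmic in $d$. Polynomial bounds were known for particular Metropolized chains \citep{CLACLR,LST}. Gaussian random fields, which we use to mask function values, also serve as hard instances in \citet{ZS}.

\paragraph{Sampling in R\'enyi-infinity divergence.} \citet{MV} and \citet{KZ} upgrade total variation guarantees to pointwise ones on convex domains. Our reduction has the same purpose, but it must cost far fewer than $d$ queries.

\paragraph{Kinetic samplers.} Our Markov chain is a variant of the proximal bouncy particle sampler of \citet{CCLZa}. We take from them the reflected anchor, the reference gradient and the half-turn, which in turn builds on \citet{BVD} and \citet{BGKR}. They truncate the bounce rate and prove a total variation bound from a warm start. We need a pointwise bound from an arbitrary start. We obtain it from a discrete, path-space version of the optimal transport argument that \citet{Lu} introduced for the underdamped Langevin diffusion; \citet{LiLu} prove hypercontractivity for that diffusion.

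\subsection{Notation}

We write $\gamma$ for the standard Gaussian measure in any dimension, $\mathsf{TV}$ and $\KL$ for total variation distance and relative entropy, and $\Ren_q$ for R\'enyi divergence of order $q$. We set $a_\pm=\max\{\pm a,0\}$ and $\Clip_\lambda(a)=\max\{-\lambda,\min\{\lambda,a\}\}$. Constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\kappa$. A tilde hides logarithmic factors.

\section{Background on oracles and accuracy}

Fix $\kappa>1$. Let $\mathcal F_d$ be the class of $f\in C^2(\R^d)$ with
\[
I\preceq\nabla^2f\preceq\kappa I,\qquad f(0)=0,\qquad\nabla f(0)=0,
\]
and let $\mu=\mu_f\propto e^{-f}$. A \emph{gradient query} at $x$ returns $\nabla f(x)$. A \emph{full query} returns $(f(x),\nabla f(x))$. Algorithms are measurable, adaptive and randomized, with unlimited computation. The \emph{cost} of an algorithm is the supremum over $f\in\mathcal F_d$ of its expected number of queries.

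\begin{definition}
An algorithm is an \emph{$(\eps,\delta)$-sampler} if, for every $f\in\mathcal F_d$, its output law satisfies $\wh\mu(A)\le e^\eps\mu(A)+\delta$ for all Borel sets $A$.
\end{definition}

Condition \eqref{eq:goal} is the case $\delta=0$, and total variation error $\delta$ is the case $\eps=0$. If $\Ren_q(\wh\mu\|\mu)\le1$, H\"older's inequality gives $\wh\mu(A)\le(e\mu(A))^{1-1/q}$. Distinguishing whether $e\mu(A)\ge e^{-q}$ shows that we then have a $(2,e^{-(q-1)})$-sampler.

Our upper bounds use one existing algorithm as a black box. It combines the sampler of \citet{CCLZa} with the warm start of \citet{CCLZb}.

\begin{theorem}[\citealp{CCLZa,CCLZb}]\label{thm:blackbox}
For every $\delta\in(0,\frac12]$, there is a $(0,\delta)$-sampler that uses $d^{1/4}\,\mathrm{polylog}(d/\delta)$ gradient queries in expectation.
\end{theorem}

\section{Key construction: hidden steps}\label{sec:lower}

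\subsection{Gradient queries}

Run an algorithm with $n$ gradient queries on $f(x)=|x|^2/2$. Its output $X$ has norm about $\sqrt d$. Project the queries on a direction $\theta$ that is well correlated with $X$. Between the origin and $X$, the projections leave gaps of length about $\sqrt d/n$. Within such a gap we can raise $f$ by a smooth step of height $\Delta\asymp d/n^2$ while keeping the Hessian bounded. No gradient answer changes, but the target density at $X$ drops by the factor $e^{-\Delta}$.

Formally, fix a nondecreasing $\mathsf S:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. We take it in the Gevrey class of order two, meaning $\|\mathsf S^{(j)}\|_\infty\le C^{j+1}(j!)^2$ for all $j$. For a unit vector $\theta$ and $t\in J:=[\sqrt d/10,\sqrt d/5]$, put
\begin{equation}\label{eq:step}
\psi_{\theta,t}(x)=\Delta\,\mathsf S\Big(\frac{\ip\theta x-t}{w}\Big),\qquad w=C_0\sqrt\Delta,
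\end{equation}
where $C_0$ is a large constant. The potential has to be fixed before $X$ is drawn, so the proof averages over $\theta$ and $t$. A random $\theta$ is well correlated with $X$ with probability $e^{-O(d)}$, and this is why rare events matter.

\begin{theorem}\label{thm:lb-grad}
Let $k=\min\{d,\log(1/\delta)\}\ge2$, with $k=d$ if $\delta=0$. If an $(\eps,\delta)$-sampler with gradient queries has cost at most $n$, where $n\ge1$, then
\[
n\ge c\,\Big(\frac{k}{1+\eps}\Big)^{1/2}.
\]
\end{theorem}

\subsection{Density evaluations}

Two function values, one on each side, expose the step. We mask it with the random field
\begin{equation}\label{eq:field}
H=\sum_{j\ge0}a_jG_j,\qquad a_j=\frac{c_0\,r_j^2}{(j+1)^2\sqrt d},\qquad r_j=2^{-j}\sqrt d .
\end{equation}
Here the $G_j$ are independent centered Gaussian fields with covariance $\exp(-|x-x'|^2/2r_j^2)$, and $c_0$ is a small constant. These amplitudes keep $\nabla^2H$ bounded. Across a gap of length $\sqrt d/n$, the part of $H$ that gradients cannot predict should have size about $\sqrt d/n^2$. This exceeds one exactly when $n\ll d^{1/4}$.

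Two things make this intuition hard to use. Queries can form tight clusters, which measure high derivatives of $H$. Moreover, the relevant $\theta$ depends on the output, and hence on all the answers. The following matrix inequality deals with both.

\begin{proposition}\label{prop:mask}
Let $d$ exceed a constant, let $m\le\sqrt d$, and put $r=\sqrt d/(120m)$. Fix a unit vector $\theta$ and distinct points $x_1,\dots,x_m$ of norm at most $3\sqrt d$. Let $\Sigma$ be the covariance matrix of $(H(x_i),\nabla H(x_i))_{i\le m}$. Let $e_t\in\R^{m(d+1)}$ have entry $1$ in the position of $H(x_i)$ whenever $\ip\theta{x_i}>t$, and $0$ elsewhere. There is a set $J'\subseteq J$ with $|J'|\ge|J|/2$, at distance at least $r$ from every $\ip\theta{x_i}$, such that
\[
\frac1{|J|}\int_{J'}e_te_t^\top\,dt\preceq\eta\,\Sigma,\qquad \eta:=\frac{Cm^3\log^{14}d}{d}.
\]
\end{proposition}

\begin{theorem}\label{thm:lb-full}
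Let $k$ be as in Theorem~\ref{thm:lb-grad}. If an $(\eps,\delta)$-sampler with full queries has cost at most $n$, where $n\ge1$, then
\[
n\ge\frac{c}{\log^4k}\,\Big(\frac{k}{1+\eps}\Big)^{1/4}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. Both theorems degrade gradually with $\eps$. For example, if a gradient-only sampler has cost $\wt O(d^{1/4})$, then on some target it overweights some event by a factor $\exp(\wt\Omega(\sqrt d))$.

\section{Matching algorithms}\label{sec:upper}

\subsection{Auditing the clipped mass}

Let $\phi$ be the energy along a curve. Gradient-based rejection estimates the increment of $\phi$ by evaluating $\phi'$ at random times. Clipping $\phi'$ at its typical size $\lambda$ omits the amount $\int(\phi'-\Clip_\lambda\phi')$. This amount can be concentrated in a narrow spike, which is hard to find with derivatives. With values, it can be found by bisection. The test below is in the spirit of spot-checkers for sortedness \citep{EKKRV}.

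\begin{lemma}[Audit]\label{lem:audit}
Let $\lambda\ge2$, and let $\phi:[0,\tau]\to\R$ have an $L$-Lipschitz derivative. There is a test that uses $O(1+\lambda\tau\log(2+L\tau))$ values of $\phi$ in expectation and has the following properties. It always passes if $|\phi'|\le\lambda/2$ everywhere. For every $\phi$, it passes with probability at most $\exp(-\int_0^\tau(\phi'-\Clip_\lambda\phi'))$.
\end{lemma}

\begin{proof}
Bisect $[0,\tau]$ repeatedly until the intervals have length at most $1/L$. Call an interval $[s,t]$ of this tree \emph{steep} if $|\phi(t)-\phi(s)|>\lambda(t-s)/2$. Let $\Omega$ be the union of the intervals that have a steep child. The test fails if the root is steep, or if a Poisson process of rate $2\lambda$ has a point in $\Omega$. Membership in $\Omega$ is decided by walking down the tree. The cost bound and the first property follow.

Suppose that the root is not steep. The maximal intervals with a steep child partition $\Omega$, and by maximality they are not steep themselves. A point outside $\Omega$ lies in a leaf that is not steep, so there $|\phi'|\le\lambda/2+1\le\lambda$. Hence
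\[
\int_0^\tau(\phi'-\Clip_\lambda\phi')=\int_\Omega(\phi'-\Clip_\lambda\phi')\le(\lambda/2+\lambda)|\Omega|,
\]
while the test passes with probability $e^{-2\lambda|\Omega|}$.
\end{proof}

\subsection{Algorithm}

Let $\eps\in(0,\frac12]$, and let $C_1$ be a large constant. Set
\[
\lambda=\lceil C_1\log(2d/\eps)\rceil,\quad R=\lambda\sqrt d,\quad
h=\begin{cases}\lambda^{-3}d^{-1/4}&\text{with full queries},\\ \lambda^{-3}d^{-1/2}&\text{with gradient queries},\end{cases}
\quad N=\lceil\lambda/h\rceil .
\]
Write $\OU(u)=(1-h)u+\sqrt{2h-h^2}\,\xi$, with a fresh $\xi\sim\gamma$ at each use.

The chain has state $(x,u)$ and equilibrium $\mu\otimes\gamma$. We call $y=x-hu$ the \emph{anchor}. Given $y$ and a reference gradient $g$, we use the coordinate $z=u+hg$ and define
\begin{equation}\label{eq:F}
F(z)=f(y+hu)-h\ip gu,\qquad\text{so that}\qquad\nabla F(z)=h\,(\nabla f(y+hu)-g).
\end{equation}
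At equilibrium, $z$ has conditional law $\nu\propto e^{-F}\gamma$. With auxiliary variables $w\in\R^d$ and $r\in\R$, consider the explicitly solvable flow
\begin{equation}\label{eq:flow}
\dot z=w,\qquad\dot w=-z,\qquad\dot r=-1 .
\end{equation}
Along it, the energy $\mathcal E=F(z)+\frac12|(z,w,r)|^2$ changes at the rate $a=\ip{\nabla F(z)}w-r$. A \emph{bounce} reflects $(w,r)$ in the hyperplane orthogonal to $(\nabla F(z),-1)$. It preserves $\mathcal E$ and changes the sign of $a$. The scalar $r$ is there to ensure that a bounce changes $w$ by a multiple of $\nabla F(z)$ with coefficient at most $2|a|$.

\begin{algorithm}[ht]
\caption{One step from $(x,u)$}\label{alg:step}
\begin{enumerate}
\item \emph{Flight.} Set $u\leftarrow-\OU(u)$ and then $y=x-hu$.
\item Draw $(\tilde u,w,r)\sim\gamma$ in $\R^{2d+1}$.
\item \emph{Half-turn.} Abort unless $|y|,|u|,|\tilde u|,|(w,r)|\le R$. Set $g=\nabla f(y+h\tilde u)$ and $z=u+hg$. Draw a Poisson process of rate $\lambda$ on $[0,\pi]$, and abort if it has more than $10\lambda$ points. Follow \eqref{eq:flow} for time $\pi$. At each Poisson time, abort if $a>\lambda$, and otherwise bounce with probability $a_+/\lambda$. The bounces cut the path into arcs. Check each arc as follows.
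\begin{itemize}
\item With full queries, apply Lemma~\ref{lem:audit} to $\mathcal E$ with $L=R^2$, and abort if the test fails.
\item With gradient queries, abort unless $|r|\le\lambda/2$ on the whole arc.
\end{itemize}
\item \emph{Refresh.} Set $z'=\OU(z)$, and abort if its noise has $|\xi|>R$. The \emph{weight} of the step is $W=e^{F(z)-F(z')}$. Record $\wh L=\log W$ with full queries, and $\wh L=-\ip{\nabla F(z)}{z'-z}$ with gradient queries.
\item Return $u=z'-hg$ and $x=y+hu$, discarding $(\tilde u,w,r)$.
\end{enumerate}
\end{algorithm}

To \emph{jitter} $x$, abort if $|x|>R$. Otherwise add to $x$ a uniform point of the ball of radius $e^{-\lambda}$, and continue with probability $\exp(-\kappa(R+1)e^{-\lambda})$, aborting with the remaining probability.

\begin{algorithm}[ht]
\caption{Certifying a point $x$}\label{alg:cert}
\begin{enumerate}
\item Jitter $x$.
\item Run $\lambda$ \emph{blocks}. A block draws a fresh $u\sim\gamma$, applies Algorithm~\ref{alg:step} $N$ times, and discards $u$. It aborts if the running sum of its own values $\wh L$ ever exceeds $\frac3{4\lambda}$ in absolute value.
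\item Jitter $x$. Output $x$ with probability $\frac13\prod W$, where the product is over all steps. Otherwise abort.
\end{enumerate}
\end{algorithm}

Let $\mathsf Q$ be the sub-Markov kernel of Algorithm~\ref{alg:cert}.

\begin{theorem}\label{thm:cert}
On every input, Algorithm~\ref{alg:cert} can be implemented with $O(\lambda^7d^{1/4})$ full queries, or with $O(\lambda^6d^{1/2})$ gradient queries, in expectation. For every $f\in\mathcal F_d$:
\begin{enumerate}
\item[(a)] $\mu\mathsf Q\le\mu/3$, and $\mu\mathsf Q$ has mass at least $(1-\eps/10)/3$;
\item[(b)] $\rho\mathsf Q\le A\mu$ for every probability measure $\rho$, where $A=\exp(C\lambda^5)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Part (b) is the main point. It says that the chain cannot concentrate on a rare set, whatever its start and however unlikely its bounces.

Now let $\rho$ be the output law of Theorem~\ref{thm:blackbox} with $\delta=\eps/(30A)$. Then
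\[
\rho\mathsf Q\le\mu\mathsf Q+(\rho-\mu)_+\mathsf Q\le\tfrac13(1+\eps/10)\,\mu,
\]
and $\rho\mathsf Q$ has mass at least $\frac13(1-\eps/5)$. Repeat the two stages independently until Algorithm~\ref{alg:cert} produces an output. This takes $O(1)$ trials in expectation. The output has density at most $(1+\eps/10)/(1-\eps/5)\le e^\eps$ with respect to $\mu$. Since $\log(1/\delta)=O(\lambda^5)$, combining this with Section~\ref{sec:lower} proves our main result.

\begin{corollary}\label{cor:main}
Fix $\kappa>1$ and let $\eps\in(0,\frac12]$. Up to factors $\mathrm{polylog}(d/\eps)$, the optimal cost of achieving $\Ren_\infty(\wh\mu\|\mu)\le\eps$ on $\mathcal F_d$ is
\[
\boxed{\,d^{1/2}\ \text{with gradient queries}\,}\qquad\text{and}\qquad\boxed{\,d^{1/4}\ \text{with full queries}\,}.
\]
\end{corollary}

\section{Conclusion}

Once every rare event has to be controlled, log-concave sampling has a polynomial cost in the dimension, and density evaluations halve the exponent. We leave open whether $\wt O(d^{1/4})$ full queries suffice for zero error, and what the joint dependence on $\kappa$ and $d$ is. Our hidden step is visible to the smoothed scores of a diffusion model, so that oracle calls for a different construction.

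\appendix

\section{Technical tools}

\subsection{Functional inequalities}

We use the following standard facts; see \citet{BGL} for (T1)--(T3).

\begin{enumerate}
\item[(T1)] If $\nu$ is $\alpha$-strongly log-concave, then
\[
\tfrac\alpha2W_2^2(\rho,\nu)\le\KL(\rho\|\nu)\le\tfrac1{2\alpha}\E_\rho|\nabla\log(\rho/\nu)|^2 .
\]
Every $L$-Lipschitz $G$ satisfies $\log\E_\nu e^{G-\E_\nu G}\le L^2/2\alpha$. The measure $\nu*\Nor(0,sI)$ is $\frac{\alpha}{1+\alpha s}$-strongly log-concave.
\item[(T2)] (Donsker--Varadhan.) For a finite measure $\PP$, we have $\log\int e^G\,d\PP=\sup_\QQ\{\E_\QQ G-\KL(\QQ\|\PP)\}$, where $\QQ$ ranges over probability measures.
\item[(T3)] (Nelson's hypercontractivity, dualized by (T2).) Let $\Gamma$ be the law of $(z,\OU(z))$ for $z\sim\gamma$. Any law $\QQ$ with marginals $\QQ_1,\QQ_2$ satisfies $\KL(\QQ_1\|\gamma)+\KL(\QQ_2\|\gamma)\le(2-h)\KL(\QQ\|\Gamma)$.
\item[(T4)] (The method of \citealp{Davies}.) Let $P$ be the Markov operator of $\OU$, with $h\le\frac12$. For $L$-Lipschitz $G$, the operator $e^{-G}Pe^G$ has norm at most $e^{2hL^2}$ on $L^2(\gamma)$. Indeed, $P=P_t$ for the Ornstein--Uhlenbeck semigroup at a time $t\le2h$. For bounded $G$, integration by parts gives $\frac d{dt}\|e^{-G}P_t\varphi\|^2\le2L^2\|e^{-G}P_t\varphi\|^2$, and the general case follows by truncation.
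\item[(T5)] (Brenier's theorem and the change of variables in \citealp{McCann}.) Between densities $\rho,\nu$ with finite second moments there is a transport map $T=\nabla\Phi$ with $\Phi$ convex. It satisfies $\rho=\nu(T)\det\nabla T$ $\rho$-a.e., with the derivative taken in the sense of Alexandrov. For any convex $\varphi$ and any $G\ge0$, we have $\int G(\nabla\varphi)\det\nabla^2\varphi\le\int G$, where the left integral is over the interior of the domain of $\varphi$.
\end{enumerate}

\subsection{Technical lemmas}

The first lemma is a form of the functional affine isoperimetric inequality \citep{CFGLSW}.

\begin{lemma}\label{lem:santalo}
Let $\varphi:\R^d\to(-\infty,\infty]$ be even and convex, and let $\Omega$ be the interior of its domain. Then
\[
\int_\Omega\exp\Big(\tfrac12\log\det\nabla^2\varphi(p)-\tfrac12\ip p{\nabla\varphi(p)-p}\Big)\,\gamma(dp)\le1 .
\]
\end{lemma}
\begin{proof}
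We may assume that $\Omega$ is nonempty. If $\int e^{-\varphi}=\infty$, then $\varphi$ is constant in some direction and the determinant vanishes. Otherwise, use $\ip p{\nabla\varphi}=\varphi+\varphi^*(\nabla\varphi)$. By Cauchy--Schwarz and (T5), the integral is at most $(2\pi)^{-d/2}(\int e^{-\varphi}\int e^{-\varphi^*})^{1/2}$. This is at most one by Ball's functional Santal\'o inequality for even functions \citep[see][]{AKM}.
\end{proof}

An \emph{$m$-point functional} has the form $\ell(\varphi)=\sum_{i\le m}(\alpha_i\varphi(x_i)+\beta_i^\top\nabla\varphi(x_i))$, with complex coefficients. Write $\wh\ell(\omega)=\ell(e^{\mathrm i\ip\omega\cdot})$. The next lemma is a dimension-free relative of leverage bounds for Fourier-sparse signals \citep{CP}. Its proof uses the trace bound on rank \citep[see][]{Alon}. No separation of the points is needed.

\begin{lemma}\label{lem:rank}
For every $m$-point functional $\ell$ and every centered Gaussian vector $\omega$, possibly degenerate, we have $|\wh\ell(0)|^2\le2m\,\E|\wh\ell(\omega)|^2$.
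\end{lemma}
\begin{proof}
Let $\omega_1,\dots,\omega_s$ be independent copies of $\omega/\sqrt2$, and set $M_{ab}=\wh\ell(\omega_a-\omega_b)$. Each point contributes a matrix of rank at most two. Hence $|\operatorname{tr}M|^2\le2m\|M\|_{\rm F}^2$. Taking expectations gives $s^2|\wh\ell(0)|^2\le2m\,(s|\wh\ell(0)|^2+s^2\,\E|\wh\ell(\omega)|^2)$. Let $s\to\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Common reduction}

Let $b=\min\{\frac1{100},\frac{\kappa-1}{\kappa+1}\}$. We use potentials $\frac12|x|^2+U(x)$ where $\|\nabla^2U\|_{\rm op}\le b$ and $U$ vanishes near the origin. They belong to $\mathcal F_d$ after a fixed rescaling of space.

By appending independent Gaussian coordinates to the target, a sampler in dimension $d$ gives one in any smaller dimension. We pass to dimension $\min\{d,\lfloor\frac12\log(1/\delta)\rfloor\}$ and rename it $d$, so that $\delta\le e^{-2d}$. Put $m=\lceil20n\rceil$. We may assume that $d$ exceeds any given constant, that $\eps\le c_1d$ for a small constant $c_1$, and that $m\le\sqrt d$. Otherwise both theorems hold trivially. Stop the algorithm and output $0$ if it attempts more than $m$ queries. Call the resulting output $X$.

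Consider the potentials
\[
f_H=\tfrac12|x|^2+\zeta H,\qquad f_{H,\theta,t}=f_H+\zeta\psi_{\theta,t}.
\]
For gradient queries, we take $H=0$ and $\zeta=1$. For full queries, $H$ is the field \eqref{eq:field}, and $\zeta$ is a smooth cutoff with values in $[0,1]$. It equals $1$ on $\mathcal A=\{\frac12\sqrt d\le|x|\le2\sqrt d\}$, is supported in $\{\frac14\sqrt d\le|x|\le3\sqrt d\}$, and satisfies $|\nabla\zeta|\le C/\sqrt d$ and $\|\nabla^2\zeta\|_{\rm op}\le C/d$.

We will choose $\Delta$ so that $w<r=\sqrt d/(120m)$. Then $\|\nabla^2(\zeta\psi_{\theta,t})\|_{\rm op}\le C\Delta/w^2\le b/2$ for $C_0$ large. Call $H$ \emph{admissible} if $\|\nabla^2(\zeta H)\|_{\rm op}\le b/2$ everywhere. On other $H$, extend the stopped algorithm in any measurable way.

\begin{lemma}
For $c_0$ small, $\zeta H$ is almost surely $C^2$, and $H$ is admissible with probability at least $1-e^{-2d}$.
\end{lemma}
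\begin{proof}
Let $\|H\|_*$ be the supremum of $\max\{|H|/d,|\nabla H|/\sqrt d,\|\nabla^2H\|_{\rm op}\}$ over $|x|\le3\sqrt d$. Then $\|\nabla^2(\zeta H)\|_{\rm op}\le C\|H\|_*$.

Let $G$ have covariance $e^{-|x-x'|^2/2}$. For $i\le2$, consider the process $\partial_v^iG(x)$, indexed by $|x|\le3\cdot2^j$ and $|v|=1$. Its variance is bounded, and it is Lipschitz in $L^2$ as a function of $(x,v)$, both with absolute constants. Dudley's bound shows that its expected supremum in absolute value is at most $C\sqrt{d(j+1)}$. By scaling,
\[
\E\|a_jG_j\|_*\le Ca_jr_j^{-2}\sqrt{d(j+1)}=Cc_0(j+1)^{-3/2}.
\]
So the series converges in $C^2$ on the ball, and $\E\|H\|_*\le Cc_0$. The norm $\|H\|_*$ is a supremum of centered Gaussians of variance at most $Cc_0^2/d$. The Borell--TIS inequality completes the proof.
\end{proof}

Let $\PP$ and $\PP_{\theta,t}$ denote the laws of the run on $f_H$ and on $f_{H,\theta,t}$, including the randomness of $H$. Let $\theta$ be uniform on the sphere, and let $t$ be uniform on $J$. Define
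\[
A_\theta=\{x\in\mathcal A:\ip\theta x\ge|x|/2\}.
\]
Every $x\in\mathcal A$ lies in $A_\theta$ with the same probability $p$, and $p\ge e^{-d}$ for large $d$.

\begin{lemma}\label{lem:cap}
We have $\PP(X\in\mathcal A)\ge0.9$ and $\E_{\theta,t}\,\PP_{\theta,t}(X\in A_\theta)\le2e^{\eps-\Delta}p+2e^{-2d}$.
\end{lemma}
\begin{proof}
Let $H$ be admissible, and let $\mu_H\propto e^{-f_H}$. Then $|\nabla(\zeta H)|\le0.02\sqrt d$, so (T1) gives $W_2(\mu_H,\gamma)\le0.02\sqrt d$. Since $\mu_H$ is $\frac12$-strongly log-concave, concentration gives $\mu_H(\mathcal A^c)\le e^{-cd}$, and $\mu_H(\ip\theta x\le\sqrt d/10)\ge\frac12$ for every $\theta$. By Markov's inequality, the algorithm is stopped with probability at most $0.05$. Thus $\PP(X\notin\mathcal A)\le0.05+e^{\eps-cd}+2e^{-2d}\le0.1$.

The function $\zeta\psi_{\theta,t}$ equals $\Delta$ on $A_\theta$, and it vanishes on $\{\ip\theta x\le\sqrt d/10\}$. So the perturbed target gives $A_\theta$ mass at most $2e^{-\Delta}\mu_H(A_\theta)$. Apply the sampling guarantee, which survives stopping because $0\notin A_\theta$. Then use $\E_\theta\,\mu_H(A_\theta)\le p$, and add the probability that $H$ is not admissible.
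\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb-grad}}

Take $\Delta=cd/m^2$, with $c$ so small that $w<r$. Fix $\theta$ and the random seed, and let $x_i$ be the queries made on $\frac12|x|^2$. If no $\ip\theta{x_i}$ lies in $[t,t+w]$, then the run on the perturbed potential is identical. The excluded values of $t$ form a fraction at most $mw/|J|\le1/12$ of $J$. Hence
\[
\E_{\theta,t}\,\PP_{\theta,t}(X\in A_\theta)\ge\tfrac{11}{12}\,p\,\PP(X\in\mathcal A)\ge0.8p .
\]
Lemma~\ref{lem:cap} now gives $\Delta\le\eps+2$. \qed

\subsection{Proof of Proposition~\ref{prop:mask}}

Put $t_i=\ip\theta{x_i}$, and let
\[
J'=\{t\in J:\ \#\{i:|t_i-t|\le\rho\}\le\rho/r\ \text{ for all }\rho>0\}.
\]
By the Vitali covering lemma, $|J\setminus J'|\le6mr=|J|/2$. Taking $\rho<r$ shows that $J'$ is at distance at least $r$ from all $t_i$.

Identify a vector in $\R^{m(d+1)}$ with a real $m$-point functional $\ell$, and put $\mathsf v=\ell^\top\Sigma\ell=\Var\ell(H)$. We must bound $\int_{J'}(\ell^\top e_t)^2\,dt$.

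\paragraph{Dyadic decomposition.} Let $\chi(s)=\mathsf S(s)-\mathsf S(s/2)$. It is supported in $[\frac12,2]$, and the Gevrey bound gives $|\wh\chi(s)|\le Ce^{-c\sqrt{|s|}}$ for its Fourier transform. Let $\rho_l=2^{l-1}r$ and $\chi_{l,t}(x)=\chi((\ip\theta x-t)/\rho_l)$, for those $l\ge0$ with $\rho_l<8\sqrt d$. For $t\in J'$, the sum $\sum_l\chi_{l,t}$ telescopes, and it equals $\mathbf 1\{\ip\theta x>t\}$ in a neighborhood of every $x_i$. Therefore $\ell^\top e_t=\sum_l\ell(\chi_{l,t})$.

\paragraph{Spectral bounds.} Let $\omega_j\sim\Nor(0,r_j^{-2}(I-\theta\theta^\top))$, and put $S_j(s)=\E|\wh\ell(s\theta+\omega_j)|^2$. The spectral measure of $G_j$ is $\Nor(0,r_j^{-2}I)$, so
\[
\mathsf v\ge a_j^2\Var\ell(G_j)=a_j^2\int S_j(s)\,\frac{r_j}{\sqrt{2\pi}}\,e^{-r_j^2s^2/2}\,ds .
\]
This gives the first of the two bounds
\begin{equation}\label{eq:spectral}
\int_{|s|\le1/r_j}S_j(s)\,ds\le\frac{Cd\,(j+1)^4}{r_j^5}\,\mathsf v,\qquad\quad S_j\le2m\,S_{j'}\quad(j'>j).
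\end{equation}
For the second, write $\omega_{j'}$ as $\omega_j$ plus an independent Gaussian. Then apply Lemma~\ref{lem:rank}, conditionally on $\omega_j$, to $\varphi\mapsto\ell(e^{\mathrm i\ip{s\theta+\omega_j}\cdot}\varphi)$.

\paragraph{One scale.} Let $\Lambda=C_2\log^2d$, with $C_2$ large. Given $l$, choose $j$ with $\rho_l/2\Lambda<r_j\le\rho_l/\Lambda$. Then $0\le j\le C\log d$. For $t\in J'$, the functional $\varphi\mapsto\ell(\chi_{l,t}\varphi)$ involves at most $2\rho_l/r$ points. Lemma~\ref{lem:rank}, followed by Plancherel's identity in $t$, gives
\[
\int_{J'}|\ell(\chi_{l,t})|^2dt\le\frac{4\rho_l}r\int_\R\E\big|\ell(\chi_{l,t}\,e^{\mathrm i\ip{\omega_j}\cdot})\big|^2dt=\frac{2\rho_l^3}{\pi r}\int_\R|\wh\chi(\rho_ls)|^2S_j(s)\,ds .
\]
On $|s|\le1/r_j$, use the first bound of \eqref{eq:spectral}. On $1/r_{j+i-1}<|s|\le1/r_{j+i}$, for $i\ge1$, use the second bound with $j'=j+i$, and then the first. Relative to the bound for the central interval, these bands contribute at most
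\[
Cm\sum_{i\ge1}(i+1)^4\,2^{5i}\exp(-c\sqrt{2^i\Lambda})\le1 .
\]
Consequently,
\[
\int_{J'}|\ell(\chi_{l,t})|^2dt\le\frac{C\rho_l^3}{r}\cdot\frac{d\,\Lambda^5\log^4d}{\rho_l^5}\,\mathsf v\le\frac{Cd\log^{14}d}{r\rho_l^2}\,\mathsf v .
\]
Minkowski's inequality over $l$ gives $\int_{J'}(\ell^\top e_t)^2dt\le Cd\,r^{-3}\,\mathsf v\log^{14}d$. Dividing by $|J|=\sqrt d/10$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lb-full}}

Take $\Delta=c_3d/(m^4\log^{15}d)$, with $c_3$ small. If $\Delta<1$, there is nothing to prove. Otherwise $w<r$, and $\Delta\eta m\log d$ is at most a constant that we can make as small as we like.

We strengthen the oracle. At any $|x|\le3\sqrt d$, it returns the value and gradient of $H$, or of $H+\psi_{\theta,t}$ on the perturbed instance. Queries outside this ball carry no information. We may assume that the algorithm queries exactly $m$ distinct points in the ball. Let $Y\in\R^{m(d+1)}$ be the vector of answers, and let $\Sigma$ be the covariance matrix at the queried points. It is invertible, since a nonzero functional has $\wh\ell\not\equiv0$.

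\paragraph{Likelihood ratios.} Given the seed, each query is a function of the earlier answers. Multiplying the successive conditional densities shows that $Y$ has density $\Nor(0,\Sigma)(Y)$ under $\PP$, where $\Sigma$ is evaluated at the queries determined by $Y$. Suppose that each answer is shifted by an amount that depends only on its index and its query point, and let $v$ be the vector of shifts. The same computation gives the likelihood ratio
\[
\mathcal L(v)=\exp\big(v^\top\Sigma^{-1}Y-\tfrac12v^\top\Sigma^{-1}v\big).
\]
In particular, $d\PP_{\theta,t}/d\PP=\mathcal L(\Delta e_t)$ on every transcript for which $t\in J'$. Here $J'$ and $e_t$ are those of Proposition~\ref{prop:mask}, for $\theta$ and the queried points.

\paragraph{An event that does not depend on $\theta$.} Let $\mathcal N$ be the set of vectors whose gradient entries vanish and whose value entries lie in $\{0,\frac1{8m},\dots,1\}$. Then $|\mathcal N|=(8m+1)^m$. For fixed $v$ and $\beta>0$, we have $\E\,\mathcal L(-\beta v)=1$. Apply Markov's inequality with $\beta=\sqrt{2\log(10|\mathcal N|)/\eta}$, and take a union bound. With $\PP$-probability at least $0.9$,
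\begin{equation}\label{eq:net}
v^\top\Sigma^{-1}Y\ge-\sqrt{2\eta\log(10|\mathcal N|)}\ge-\tfrac1{16}\qquad\text{for all }v\in\mathcal N\text{ with }v^\top\Sigma^{-1}v\le\eta .
\end{equation}

\paragraph{Averaging over $t$.} Fix a transcript that satisfies \eqref{eq:net}, and fix any $\theta$. As $t$ ranges over $J'$, the vector $e_t$ takes at most $m+1$ values $e^{(i)}$. Let $q_i$ be $|\{t\in J':e_t=e^{(i)}\}|/|J|$, rounded down to a multiple of $\frac1{8m}$. Then $q:=\sum_iq_i\in[\frac14,1]$, and $v:=\sum_iq_ie^{(i)}\in\mathcal N$. By Proposition~\ref{prop:mask},
\[
vv^\top\preceq\sum_iq_i\,e^{(i)}e^{(i)\top}\preceq\eta\Sigma .
\]
The middle matrix has rank at most $m$. It follows that $v^\top\Sigma^{-1}v\le\eta$ and $\sum_iq_i\,e^{(i)\top}\Sigma^{-1}e^{(i)}\le m\eta$. Jensen's inequality and \eqref{eq:net} give
\[
\E_t\frac{d\PP_{\theta,t}}{d\PP}\ge\sum_iq_i\,\mathcal L(\Delta e^{(i)})\ge q\exp\Big(-\frac1q\Big(\frac\Delta{16}+\frac{\Delta^2m\eta}2\Big)\Big)\ge\frac14e^{-\Delta/2}.
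\]

With $\PP$-probability at least $0.8$, both \eqref{eq:net} and $X\in\mathcal A$ hold. By Fubini's theorem,
\[
\E_{\theta,t}\,\PP_{\theta,t}(X\in A_\theta)\ge0.2\,e^{-\Delta/2}p .
\]
Since $\Delta\le d$ and $p\ge e^{-d}$, Lemma~\ref{lem:cap} yields $2e^{\eps-\Delta}\ge0.1e^{-\Delta/2}$. Hence $\Delta\le2\eps+6$, which proves the theorem. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

In this appendix, $c$ and $C$ do not depend on $C_1$, which is chosen last.

\subsection{Single-move analysis}

A \emph{move} is a jitter, the drawing or discarding of $u$, or one of the five lines of Algorithm~\ref{alg:step}. Each state space has an equilibrium law, always denoted $\Pi$. Under it, $x\sim\mu$, and those of $u,\tilde u,w,r$ that are present are independent standard Gaussians. In lines 3 and 4 we use the coordinates $(y,\tilde u,z,w,r)$. Under $\Pi$, the anchor has density $e^{-f_h}=\mu*\Nor(0,h^2I)$, and $z\sim\nu$ given the other coordinates. By (T1), $f_h$ is $\frac12$-strongly convex.

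After the first test in line 3, we have $|g|\le2\kappa R$. The norm of $(z,w,r)$ is preserved by bounces and changes at rate at most one along the flow. So it stays below $4R$, and $|z'|\le5R$. We regard line 4 as aborting unless $|y|,|\tilde u|\le R$ and $|z|\le4R$, which does not change the algorithm. By \eqref{eq:F},
\[
|\nabla F|\le\sigma:=7\kappa h^2R\le C\lambda^{-5}\qquad\text{on }\{|z|\le5R\}.
\]
On this ball, the convex function $F$ equals its $\sigma$-Lipschitz minorant $\bar F(z)=\inf_{v}\{F(v)+\sigma|z-v|\}$. Along each arc, $|\dot a|\le\kappa h^2|w|^2+\sigma|z|+1\le R^2$, as the audit requires. With gradient queries, $|\ip{\nabla F}w|\le Ch^2R^2\le1$, so the test on $r$ guarantees $|a|\le\lambda$.

\begin{lemma}\label{lem:move}
Let $M$ be the kernel of a move, multiplied by $W$ in the case of line 4. Then $\Pi M\le\Pi$, and $\Pi M$ has mass at least $1-e^{-c\lambda}$.
\end{lemma}
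\begin{proof}
Flights preserve $\Pi$, and so does drawing or discarding a Gaussian variable. For the jitter, use that $f$ is $\kappa(R+1)$-Lipschitz on the ball of radius $R+1$, together with concentration of $|x|$.

For line 4, reversibility of $\OU$ gives $\nu(dz)P(z,dz')\,W=\nu(dz')P(z',dz)$. Under this law, $\xi=\sqrt{2h-h^2}\,z'-(1-h)\xi'$ with $\xi'\sim\gamma$. So the aborts have mass at most $e^{-c\lambda}$.

It remains to treat the half-turn. Fix $y$, $\tilde u$ and bounce times $t_1<\dots<t_j$. The map from the initial to the final value of $(z,w,r)$ is then a volume-preserving bijection. In both oracle models, the checks pass with probability at most $\exp(-\int(a-\Clip_\lambda a))$. So the density of bouncing at exactly these times, without an abort, is at most
\[
\prod_i\min\{a_+(t_i-),\lambda\}\cdot\exp\Big(-\int_0^\pi\min\{a_+,\lambda\}-\int_0^\pi(a-\Clip_\lambda a)\Big).
\]
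Multiply by $e^{-\mathcal E(0)}$. We have $\mathcal E(\pi)-\mathcal E(0)=\int a$, $\Clip_\lambda a=\min\{a_+,\lambda\}-\min\{a_-,\lambda\}$ and $a_+(t_i-)=a_-(t_i+)$. The product therefore equals
\[
e^{-\mathcal E(\pi)}\cdot\prod_i\min\{a_-(t_i+),\lambda\}\cdot\exp\Big(-\int_0^\pi\min\{a_-,\lambda\}\Big).
\]
The last two factors form the path density of the process that runs backward from the final state and bounces at rate $\min\{a_-,\lambda\}$. Change variables to the final state, integrate over the times, and sum over $j$. This gives $\Pi M\le\Pi$.

Consider the ideal process, which bounces at rate $a_+$ and has no tests. It does not explode, because its state stays bounded. The same computation with $\lambda=\infty$ then shows that it preserves $\Pi$. Couple it with line 3 by Poisson thinning. Suppose that the first test passes, there are at most $10\lambda$ Poisson points, and $\sup_t|a|\le\lambda/4$ along the ideal path. Then there is no abort.

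The first two conditions fail with probability at most $e^{-c\lambda}$. When the first holds, $|a|$ is $R^2$-Lipschitz in time, also across bounces, and $|\nabla F|\le1$. At a fixed time of the stationary process, $a\sim\Nor(0,1+|\nabla F|^2)$ given $(y,\tilde u,z)$. A union bound over a grid of spacing $R^{-2}$ handles the third condition.
\end{proof}

\subsection{Implementation and proof of Theorem~\ref{thm:cert}(a)}

With gradient queries, $\wh L-\log W=\Theta$, where
\[
\Theta=\int_0^1\ip{\nabla F(z+s(z'-z))-\nabla F(z)}{z'-z}\,ds .
\]
Since $|z'-z|\le C\sqrt hR$, the integrand lies in $[0,Ch^3R^2]=[0,Ch\lambda^{-4}]$. So the values $\Theta$ in a block sum to at most $\frac1{4\lambda}$. In both oracle models, we conclude the following.
\begin{equation}\label{eq:window}
\begin{minipage}{0.85\textwidth}
In a surviving block, all partial sums of $\log W$ have absolute value at most $\frac1\lambda$. The test on the running sum aborts only if one of them has absolute value above $\frac1{2\lambda}$.
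\end{minipage}
\end{equation}
In particular, $\frac13\prod W\le1$. With gradient queries, the final coin is the product of a coin with the known bias $\frac13e^{\sum\wh L}$ and a coin with bias $e^{-\sum\Theta}$. The latter is the event that a Poisson process, whose intensity is the integrand above, has no points. Thinning decides this with $O(1)$ queries in expectation.

There are $\lambda N=O(\lambda^2/h)$ steps. Each uses $O(\lambda)$ gradient queries, and its audits use $O(\lambda\log R)=O(\lambda^2)$ values in expectation. This proves the cost bounds.

Lemma~\ref{lem:move} gives $\mu\mathsf Q\le\mu/3$. To bound the mass, let moves act on densities in $L^2(\Pi)$. Every move other than line 4 is sub-Markov with $\Pi M\le\Pi$, so it is a contraction. Line 4 with weight $W^s$ becomes, after conjugation by $e^{-F/2}$, an operator on $L^2(\gamma)$ that is dominated by $e^{-(s-1/2)\bar F}Pe^{(s-1/2)\bar F}$. By (T4), any product of consecutive moves, with exponents $|s|\le\lambda^2+1$, has norm at most
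\begin{equation}\label{eq:L2}
\exp(C\lambda N\cdot h\lambda^4\sigma^2)\le2 .
\end{equation}

First ignore the tests on running sums, and let $M_1,\dots,M_n$ be the weighted moves. Then
\[
\Pi-\Pi M_1\cdots M_n=\sum_i(\Pi-\Pi M_i)M_{i+1}\cdots M_n .
\]
Each $\Pi-\Pi M_i$ has density in $[0,1]$ and mass at most $e^{-c\lambda}$. By \eqref{eq:L2}, each term has mass at most $2e^{-c\lambda/2}$.

Next, let $S$ be a given partial sum of $\log W$ within a block. By \eqref{eq:L2}, the weighted integrals of $e^{\pm\lambda^2S}$ are at most $2$. So the event $|S|>\frac1{2\lambda}$ has weighted mass at most $4e^{-\lambda/2}$. Since $n=O(\lambda^5\sqrt d)$, the total loss is at most $\eps/10$ for $C_1$ large. \qed

\subsection{Hypercontractivity of a block}

Let $\mathsf B$ be the sub-Markov kernel of one block on positions, without weights. We let it act on densities with respect to $\mu$, and we write $\|\cdot\|_{p\to q}$ for the norm from $L^p(\mu)$ to $L^q(\mu)$. Clearly $\|\mathsf B\|_{1\to1}\le1$. Lemma~\ref{lem:move} and \eqref{eq:window} give $\|\mathsf B\|_{\infty\to\infty}\le e$.

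\begin{proposition}\label{prop:hyper}
$\|\mathsf B\|_{3/2\to3}\le\exp(C\lambda^4)$.
\end{proposition}

\begin{proof}
Let $Z_0,\dots,Z_n$ be the successive states of a block, so that $Z_0$ and $Z_n$ are positions. Let $\PP$ be their law when $Z_0\sim\mu$, restricted to survival. Let $\QQ$ be any probability measure with $\mathsf H:=\KL(\QQ\|\PP)<\infty$, and let $K_i$ be the relative entropy of the law of $Z_i$ under $\QQ$ with respect to $\Pi$. We will show that
\begin{equation}\label{eq:entropy-goal}
K_0+K_n\le\tfrac32\mathsf H+C\lambda^4 .
\end{equation}
Three applications of (T2) then give $\int\varphi(Z_0)\varphi'(Z_n)\,d\PP\le e^{C\lambda^4}\|\varphi\|_{3/2}\|\varphi'\|_{3/2}$ for all $\varphi,\varphi'\ge0$, which is the claim.

From now on, expectations and the norm $\|\cdot\|_2$ refer to $\QQ$. By Lemma~\ref{lem:move} and \eqref{eq:window}, each marginal of $\PP$ is at most $e\,\Pi$. Hence $K_i\le\mathsf H+1$ for all $i$.

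\paragraph{Step 1: dissipation.} Let $M_i$ be the unweighted kernel of move $i$, and set $W_i=1$ unless the move is line 4. Define
\[
D_i^+=\E\,\KL\big(\QQ(Z_i\in\cdot\mid Z_{i-1})\,\|\,M_i(Z_{i-1},\cdot)\big),\qquad
D_i^-=D_i^++K_{i-1}-K_i-\E\log W_i,
\]
and $D_i=D_i^++D_i^-$. We have $D_i^+\ge0$. If $\Pi M_i\le\Pi$, data processing gives $D_i^-\ge0$.

A flight or a refresh applies $\OU$ to one variable, up to sign, and freezes the others. Condition on the frozen variables. Let $J_i$ be the expected relative entropy of the input-output pair of $\OU$ with respect to $\Gamma$. Let $k_i$ and $k_i'$ be those of the input and the output with respect to $\gamma$. Then $D_i^+=J_i-k_i$ and $D_i^-=J_i-k_i'$. For the refresh, this uses $\nu\propto e^{-F}\gamma$, which gives $K_i-K_{i-1}=k_i'-k_i-\E\log W_i$. So $D_i^-\ge0$ for all moves, and (T3) gives
\begin{equation}\label{eq:J}
J_i\le D_i/h\qquad\text{for flights and refreshes}.
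\end{equation}

The chain rule and convexity give $K_0+\sum_iD_i^+\le\mathsf H$. Summing the definition of $D_i^-$ and using \eqref{eq:window}, we obtain
\begin{equation}\label{eq:cut}
\mathcal D:=\sum_iD_i\le2\mathsf H+1,\qquad K_0+K_n\le\mathsf H+K_j+1\quad\text{for every }j .
\end{equation}
It therefore suffices to find one state with $K_j\le\mathsf H/2+C\lambda^4$.

\paragraph{Step 2: the mean force.} Consider a half-turn with initial data $(y,u,\tilde u,w)$. A bounce at time $t_i$ subtracts $c_i\nabla F(z_{t_i})$ from the velocity, where $0\le c_i\le2\lambda$. Hence $\sum_ic_i\le20\lambda^2$, and
\begin{equation}\label{eq:duhamel}
z_t=z_0\cos t+w\sin t-\sum_{t_i<t}c_i\sin(t-t_i)\,\nabla F(z_{t_i}).
\end{equation}
Put $e=z_\pi+z_0$, which is the contribution of the bounces at time $\pi$. We claim that
\begin{equation}\label{eq:force}
\big\|\E[g\mid y]-\nabla f_h(y)\big\|_2+h^{-1}\big\|\E[e\mid y]\big\|_2\le B:=C\lambda^2(1+h\sqrt{\mathsf H}).
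\end{equation}

Fix $|y|\le R$ and a unit vector $\theta$. Let $\nu_y$ be the law of $u$ given $y$ under $\Pi$. It is $1$-strongly log-concave, and $\nabla f_h(y)=\int\nabla f(y+hu)\,\nu_y(du)$. By (T1), $W_2(\gamma,\nu_y)\le ChR$. Let $\Xi$ be the maximum of
\[
|\ip\theta{\nabla f(y+hv)-\nabla f_h(y)}|
\]
over $v=\tilde u$ and over $v=u\cos t+w\sin t$, for $t$ in a grid of $[0,\pi]$ with spacing $1/R$.

Under $\nu_y\otimes\gamma\otimes\gamma$, each such $v$ has a law within $W_2$-distance $ChR$ of $\nu_y$. So each inner product has mean of size at most $Ch^2R\le1$. It is also $\kappa h$-Lipschitz in $(u,w,\tilde u)$. By (T1), $\Xi$ has equilibrium mean at most $1+Ch\sqrt{\log R}\le2$. By (T1) again,
\[
\E[\Xi\mid y]\le2+\kappa h\sqrt{2K(y)},
\]
where $K(y)$ is the conditional relative entropy of $(u,w,\tilde u)$ given $y$. Note that $\E K(y)\le\mathsf H+1$.

The sum in \eqref{eq:duhamel} has norm at most $20\lambda^2\sigma\le1$. Hence $z_t-hg$ is within distance $C(1+hR)$ of one of the grid vectors $v$. By \eqref{eq:F}, $|\ip\theta{\nabla F(z_t)}|\le h(2\Xi+1)$. It follows that $|\ip\theta e|\le20\lambda^2h(2\Xi+1)$. Also, $|\ip\theta{g-\nabla f_h(y)}|\le\Xi$. Take conditional expectations and then the supremum over $\theta$. This proves \eqref{eq:force}.

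\paragraph{Step 3: the motion of the anchor.} Let $y_k$ be the anchor of step $k$, and let $y_0$ be the anchor before the first flight. Define
\[
v_k=\frac{y_{k+1}-y_k}{h(2-h)}.
\]
In the flight from $y_k$ to $y_{k+1}$, let $p$ be the input of $\OU$ and $p'$ its output. Then $y_k=x-hp$ and $y_{k+1}=x+hp'$. With $\tau=\sqrt{h/(2-h)}$, this gives $v_k=p+\tau\xi_k=p'+\tau\xi_k'$. Here $\xi_k$ is the noise of $\OU$, and $\xi_k'$ is the noise of the reversed transition from $p'$ to $p$.

Let $z_k$ and $z_k'$ be the input and output of the refresh in step $k$. Then
\[
v_k=z_k'-hg_k+\tau\xi_k,\qquad v_{k-1}=z_k+hg_k-e_k+\tau\xi_{k-1}'.
\]
Let $\mathcal D_k$ be the sum of $D_i$ over this refresh and the two flights adjacent to $y_k$. Then $\sum_k\mathcal D_k\le2\mathcal D$.

A law with relative entropy $K$ with respect to $\gamma$ has mean of norm at most $\sqrt{2K}$. The anchor $y_k$ is frozen in the refresh. It is also a function of the state before the outgoing flight, and of the state after the incoming flight. So the conditional means given $y_k$ of $\xi_k$, $\xi'_{k-1}$ and the refresh noise have $L^2$ norm at most $\sqrt{2\mathcal D_k}$. By \eqref{eq:J}, those of $z_k$ and $z_k'$ have norm at most $\sqrt{2\mathcal D_k/h}$. Since $z_k'-z_k=-hz_k+\sqrt{2h-h^2}\,\xi$, we deduce from \eqref{eq:force} that, for $1\le k\le N-1$,
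\begin{equation}\label{eq:newton}
\begin{aligned}
\big\|\E[v_k-v_{k-1}\mid y_k]+2h\nabla f_h(y_k)\big\|_2&\le C\sqrt{h\mathcal D_k}+ChB,\\
\big\|\E[v_k+v_{k-1}\mid y_k]\big\|_2&\le C\sqrt{\mathcal D_k/h}+ChB .
\end{aligned}
\end{equation}

\paragraph{Step 4: transport.} For $0\le k\le N-1$, choose weights $\alpha_k\propto\min\{k,N-1-k\}^2$ that sum to one. For $1\le k\le N-1$, put $\beta_k=(\alpha_{k-1}+\alpha_k)/2$. Then
\[
\sum_k\beta_k=1,\qquad\alpha_k,\beta_k\le C/N,\qquad(\alpha_k-\alpha_{k-1})^2\le C\beta_k/N^3 .
\]
Let $\bar\rho=\sum_k\beta_k\,\mathrm{Law}_\QQ(y_k)$. It has compact support and finite entropy. Let $T=\nabla\Phi$ transport $\bar\rho$ to $e^{-f_h}$, and put $\phi(y)=T(y)-y$ and $\ell=\log\det\nabla T$. By (T5) and strong convexity,
\begin{equation}\label{eq:MA}
\KL(\bar\rho\|e^{-f_h})=\int\big(\ell+f_h-f_h(T)\big)\,d\bar\rho\le\int\big(\ell-\ip\phi{\nabla f_h}\big)\,d\bar\rho-\tfrac14\|\phi\|^2_{L^2(\bar\rho)} .
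\end{equation}

Consider a flight from $y_k$ to $y_{k+1}$ with $\alpha_k>0$, and let $i$ be its index as a move. Its endpoints are $\bar y\mp h'P$, where
\[
\bar y=x+\tfrac h2(p'-p),\qquad h'=h\sqrt{1-h/2},\qquad P=\tfrac h{2h'}(p+p').
\]
At equilibrium, $P\sim\gamma$ is independent of $(x,p'-p)$. So its conditional relative entropy given these variables is at most $J_i$ in expectation. Apply Lemma~\ref{lem:santalo} and (T2) to the even convex function
\[
\varphi(P)=\frac{\Phi(\bar y+h'P)+\Phi(\bar y-h'P)}{2h'^2}.
\]
The laws of both endpoints are dominated by multiples of $\bar\rho$, so $\Phi$ is almost surely twice differentiable at both. We have $\nabla^2\varphi=\frac12(\nabla T(y_k)+\nabla T(y_{k+1}))$, and $\log\det$ is concave. Therefore
\[
\E\Big[\frac{\ell(y_k)+\ell(y_{k+1})}2-\frac1{2h}\ip{\phi(y_{k+1})-\phi(y_k)}{v_k}\Big]\le2J_i\le\frac{2D_i}h .
\]
Multiply by $\alpha_k$ and sum by parts. Since $Nh\ge\lambda$, this gives
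\[
\int\ell\,d\bar\rho+\frac1{2h}\sum_k\E\Big\langle\phi(y_k),\ \beta_k(v_k-v_{k-1})+\frac{\alpha_k-\alpha_{k-1}}2(v_k+v_{k-1})\Big\rangle\le\frac{C\mathcal D}\lambda .
\]
Insert \eqref{eq:newton}, and use Cauchy--Schwarz with the bounds on the weights. We obtain
\[
\int\big(\ell-\ip\phi{\nabla f_h}\big)\,d\bar\rho\le\frac{C\mathcal D}\lambda+C\|\phi\|_{L^2(\bar\rho)}\Big(\sqrt{\mathcal D/\lambda}+B\Big).
\]
By \eqref{eq:MA}, it follows that $\KL(\bar\rho\|e^{-f_h})\le C\mathcal D/\lambda+CB^2$. Mixing at most $N$ laws lowers their average relative entropy by at most $\log N\le\lambda$. Hence
\begin{equation}\label{eq:anchor}
\sum_k\beta_k\,\KL(\mathrm{Law}_\QQ(y_k)\|e^{-f_h})\le C\mathcal D/\lambda+CB^2+\lambda .
\end{equation}

\paragraph{Step 5: from the anchor to the state.} Recall that $\bar F\le F$, with equality on $\{|z|\le5R\}$. For any law $\rho$ on this ball, (T1) and (T2) give
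\[
\KL(\rho\|\nu)\le\KL(\rho\|\gamma)+\int\bar F\,d\rho+\log\int e^{-\bar F}d\gamma\le2\,\KL(\rho\|\gamma)+\sigma^2 .
\]
Apply this to the conditional law of $z_k'$ given the frozen variables, use \eqref{eq:J}, and then discard $(\tilde u,w,r)$ by convexity. The state $(x,u)$ at the end of step $k$ thus has relative entropy at most
\[
\KL(\mathrm{Law}_\QQ(y_k)\|e^{-f_h})+2\mathcal D_k/h+1 .
\]
Average this with the weights $\beta_k$ and use \eqref{eq:anchor}. We have $\mathcal D\le2\mathsf H+1$ and $B^2\le C\lambda^4+C\lambda^{-2}\mathsf H$. So some state satisfies $K_j\le C\mathsf H/\lambda+C\lambda^4$. For $C_1$ large, \eqref{eq:cut} now gives \eqref{eq:entropy-goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}(b)}

Let $\mathsf J$ be the jitter kernel, so that $\mathsf Q\le\mathsf J\mathsf B^\lambda\mathsf J$. It is a contraction on $L^1(\mu)$ and on $L^\infty(\mu)$. Since $\mu(x)\ge(2\pi)^{-d/2}e^{-\kappa|x|^2/2}$, its density with respect to $\mu$ is at most $e^D$ from every starting point, where $D=R^3$.

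Let $j=\lceil\log_2D\rceil$ and $q=3\cdot2^j$, and let $q'$ be the conjugate exponent of $q$. For every probability measure $\rho$, the density of $\rho\mathsf J$ has $L^{q'}$ norm at most $e^{D/q}\le e$. Likewise, $\|\mathsf J\|_{q\to\infty}\le e$.

Interpolate Proposition~\ref{prop:hyper} with the $L^1$ and $L^\infty$ bounds on $\mathsf B$, by the Riesz--Thorin theorem. For every $s\ge3$, this gives
\[
\|\mathsf B\|_{(2s)'\to s'}\le e^{C\lambda^4},\qquad\|\mathsf B\|_{s\to2s}\le e^{C\lambda^4}.
\]
So $j$ blocks lead from $L^{q'}$ to $L^{3/2}$, one more leads to $L^3$, and $j$ more lead to $L^q$. We have $2j+1\le\lambda$, and each remaining block has norm at most $e$ on $L^q$. Hence $\rho\mathsf Q\le\exp(C\lambda^5)\,\mu$. \qed

\end{document}
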